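# The Trade-off Between Function Values and Linear Minimizations in Non-smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient-free Frank–Wolfe type method pays for two things: values of the objective and linear minimizations over the feasible set. When subgradients are available, sliding makes both oracle counts optimal at once. We prove that this is impossible for non-smooth black-box problems, and we find the rate at which one oracle can be exchanged for the other. Consider a 1-Lipschitz stochastic convex problem over a set in $\mathbb R^d$ of diameter 1 and Gaussian width at most $W$. With $T$ two-point evaluations and $K$ linear minimizations, the minimax error is, up to logarithmic factors,
$$\frac{W}{\sqrt T}+\frac1{\sqrt K}+\min\Big\{\frac1{K^{1/4}},\ \frac{(d/T)^{1/4}}{K^{3/8}}\Big\}.$$
The upper bound holds in every dimension and is attained by a new sliding method. The lower bound holds for all randomized methods when $d\gtrsim K^5$ and $W\gtrsim K^{1/4}\sqrt{\ln K}$. In particular, a method whose number of function values is sublinear in $d$ needs order $\varepsilon^{-4}$ linear minimizations, although order $\varepsilon^{-2}$ suffices with subgradients.

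## 1 Introduction

The conditional gradient method [1] sees the feasible set only through a linear minimization oracle (LMO). A central principle of its modern theory is *sliding*: the cost of the objective and the cost of the constraints can be optimized separately. Lan and Zhou [2] proved this for smooth problems in Euclidean space. Thekumparampil et al. [3] proved it for non-smooth ones, where $O(\varepsilon^{-2})$ subgradients and $O(\varepsilon^{-2})$ LMO calls suffice together.

Lobanov, Anikin, Gasnikov, Gornov and Chukanov [4] brought sliding to non-smooth black-box problems. For their method ZO-SCGS they report $O(d\varepsilon^{-2})$ function values in the Euclidean setting and only $O(\varepsilon^{-2}\ln d)$ on the simplex. In both cases the number of LMO calls is $O(\sqrt d\,\varepsilon^{-2})$, far above the first-order count. This leaves a basic question open. Can a method that knows the set only through its LMO take full advantage of the geometry and still make $O(\varepsilon^{-2})$ LMO calls?

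We show that it cannot, and we determine which pairs of budgets are attainable in high dimension.

### 1.1 Our Contributions

Here the Lipschitz constant and the diameter equal 1, and $W$ bounds the Gaussian width of the set.

- We give a method (Theorem 1) that, for any budget of $K\gtrsim\varepsilon^{-2}$ LMO calls, reaches accuracy $\varepsilon$ with
$$T=\tilde O\Big(\frac{W^2}{\varepsilon^2}+\frac{d}{\varepsilon^4K^{3/2}}\Big)$$
function values. The second term disappears when $K\gtrsim\varepsilon^{-4}$.
- We prove that the second term is necessary for $K\lesssim\varepsilon^{-4}$ (Theorem 2). The bound covers randomized methods with unlimited computation that may query anywhere in $\mathbb R^d$. We know of no earlier lower bound that couples these two oracles.
- Together, these results give the joint minimax rate up to logarithms (Theorem 3), in the range of $d$ and $W$ stated in the abstract.

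### 1.2 Paper Organization

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the method and the three theorems, which are discussed in Section 5. Section 6 concludes. The theorems are proved in Appendices A, B and C.

## 2 Related Works

**Conditional gradient methods.** Sparsity arguments show that non-smooth problems need $\Omega(\varepsilon^{-2})$ LMO calls [5, 6], and this is attained in [3]. Randomly perturbed linear oracles come from online learning [7]. Abernethy et al. [8] analyse Gaussian perturbations by smoothing the support function, and the term $W/\sqrt T$ in our rate is obtained in their way. Perturbed oracles are also used in the projection-free methods of [9, 10].

**Gradient-free methods.** On the Euclidean ball, two-point feedback has complexity $\Theta(d\varepsilon^{-2})$ [11, 12]. Inserting a two-point estimator into the method of [3] gives $T=O(d\varepsilon^{-2})$ and $K=O(\varepsilon^{-2})$, with no gain from the geometry of the set. The scheme of [13], used in [4], smooths the objective by averaging. We use the soft Moreau envelope, or local entropy [14, 15], and obtain its gradient from the sampler of Gopi, Lee and Liu [16]. Our outer loop is accelerated dual averaging [17] with the inexact quadratic model of [18].

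**Lower bounds.** Known zero-order lower bounds, such as [11, 19], concern a set known to the method. The closest result to ours is the $\Omega(T^{3/4})$ regret bound of Weibel et al. [20] for online learning with an LMO; see also [21]. Their vertices, like ours, consist of a shared part and a private coordinate. Their learner must play a feasible point in every round. Our methods have no such restriction, and with subgradients they would reach error $O(K^{-1/2})$. We must therefore measure how many function values it takes to move usefully away from the known vertices. We also use Nemirovski's chain of shifted pieces [22] and hidden random directions as in [23].

## 3 Setup

We consider the problem
$$f^*=\min_{x\in Q}\big[f(x):=\mathbb E_\xi f(x,\xi)\big].\tag{1}$$

**Definition 1 (Oracles).** A *value call* takes two points $x,\tilde x\in\mathbb R^d$, draws a fresh $\xi$, and returns $f(x,\xi)$ and $f(\tilde x,\xi)$. An *LMO call* takes $a\in\mathbb R^d$ and returns $\mathrm{LMO}(a)\in\arg\min_{v\in Q}\langle a,v\rangle$.

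**Definition 2 (Method).** A *$(T,K)$-method* is a randomized algorithm that accesses $f$ and $Q$ only through these oracles. It makes at most $T$ value calls in expectation and at most $K$ LMO calls, and it outputs a point $\hat x\in Q$. We take $T,K\ge1$.

### 3.1 Assumptions

**Assumption 1 (Objective).** For every $\xi$, the function $f(\cdot,\xi)$ is convex and $M$-Lipschitz on $\mathbb R^d$ in the Euclidean norm. The value $f(0,\xi)$ is integrable.

**Assumption 2 (Feasible set).** The set $Q$ is convex and compact, contains the starting point $0$, and has Euclidean diameter at most $D$. Its Gaussian width $w(Q)=\mathbb E\max_{x\in Q}\langle G,x\rangle$ is at most $W$.

The method may know $d,M,D,W$. One always has $w(Q)\le D\sqrt d$, and a polytope with $v$ vertices has $w(Q)\le D\sqrt{2\ln v}$. For the unit $l_p$-ball with $1\le p\le 2$ and $1/p+1/q=1$, the squared width has order $\min\{q,\ln d\}\,d^{2-2/p}$. This is the factor in the oracle complexity of [4].

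### 3.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $[k]=\{1,\dots,k\}$. The letters $G,G_j$ denote independent standard Gaussian vectors, and $\varphi^*$ is the Fenchel conjugate of $\varphi$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides logarithmic factors.

## 4 Main Result

### 4.1 Intuition

A sliding method with $N$ outer iterations makes $K=N^2$ LMO calls and can spend about $\tau=T/N$ values on each gradient. The usual scheme averages these values. Averaging lowers the variance, but the smoothness constant stays of order $\sqrt d\,M^2/\varepsilon$, and this constant determines $K$.

We spend the same values on one sample from a tilted Gaussian distribution. The noise falls just as it does under averaging, and the smoothness constant also falls, to order $(1+\sqrt{d/\tau})M^2/\varepsilon$. The lower bound shows that no use of the values does better.

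### 4.2 Smooth approximation

Fix $\gamma>0$ and $\tau\ge1$, and put $\sigma=M/\sqrt\tau$. Define
$$F(x)=-\sigma\gamma\ln\mathbb E\exp\Big(-\frac{f(x+\gamma G)}{\sigma\gamma}\Big),\qquad \pi_x(du)\propto\exp\Big(-\frac{f(x+\gamma u)}{\sigma\gamma}-\frac{\|u\|^2}2\Big)du .$$

**Lemma 1.** The function $F$ is convex and $M$-Lipschitz. Its gradient $\nabla F(x)=-\sigma\,\mathbb E_{\pi_x}u$ is $(\sigma/\gamma)$-Lipschitz, and
$$f-M\gamma\sqrt\tau\le F\le f+M\gamma\sqrt d .$$

*Proof.* A convolution of log-concave functions is log-concave by Prékopa's theorem, so $F$ is convex. Moving $x$ by $v$ changes $f(x+\gamma G)$ by at most $M\|v\|$, so $F$ is $M$-Lipschitz. Differentiating the Gaussian kernel gives the formula for $\nabla F$ and
$$\nabla^2F(x)=(\sigma/\gamma)\big(I-\mathrm{Cov}_{\pi_x}u\big)\preceq(\sigma/\gamma)I .$$
Jensen's inequality gives $F(x)\le\mathbb Ef(x+\gamma G)\le f(x)+M\gamma\sqrt d$. Finally, for $g\in\partial f(x)$ we have $f(x+\gamma G)\ge f(x)+\gamma\langle g,G\rangle$. Hence $F(x)\ge f(x)-\gamma M^2/(2\sigma)$. ∎

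### 4.3 Gradient via sampling

We use two published results.

**Fact 1 (Hargé [24]).** Suppose $u$ has a log-concave density with respect to the standard Gaussian measure. Then $\mathbb E\varphi(u-\mathbb Eu)\le\mathbb E\varphi(G)$ for every convex $\varphi$.

**Fact 2 ([16, Theorem 2.3], with regularizer $\|u\|^2/2$).** Let $\varphi_\xi$ be convex $\sqrt\tau$-Lipschitz functions on $\mathbb R^d$, with $\tau\ge1$, and let $0<\delta<1/2$. One can sample within total variation distance $\delta$ of the density proportional to $\exp(-\mathbb E_\xi\varphi_\xi(u)-\|u\|^2/2)$ using $O(\tau\ln^2(\tau(d+\tau)/\delta))$ evaluations in expectation.

The sampler accesses the functions only through differences $\varphi_\xi(u)-\varphi_\xi(u')$ with fresh $\xi$, so it can be run with value calls.

**Lemma 2.** Let $u\sim\pi_x$, $g=-\sigma u$ and $\nu=g-\nabla F(x)$. Then $\mathbb E\nu=0$, and $\mathbb E\varphi(\nu)\le\mathbb E\varphi(\sigma G)$ for every convex $\varphi$. The vector $u$ can be sampled to total variation accuracy $\delta$ with $O(\tau\ln^2(d\tau/\delta))$ value calls in expectation.

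*Proof.* The first two claims follow from Lemma 1 and Fact 1. For the last, apply Fact 2 to $\varphi_\xi(u)=f(x+\gamma u,\xi)/(\sigma\gamma)$, whose Lipschitz constant is $M/\sigma=\sqrt\tau$. ∎

### 4.4 Sampling Conditional Gradient Sliding Method

**Algorithm 1.** *Input:* an integer $N\ge1$ and a real $\tau\ge1$. Set
$$\chi=1+\sqrt{d/\tau},\qquad \omega=\sqrt{\min\{\chi,N\}},\qquad \zeta_t=\frac2{t+1},$$
$$\gamma=\frac{\omega D}{N\chi\sqrt\tau},\qquad \mu=\frac{4\omega MN}{D},\qquad\lambda=\sigma N^{3/2}.$$
Start from $x_0=z_0=S_0=0$. For $t=1,\dots,N$:

1. $y_t\leftarrow(1-\zeta_t)x_{t-1}+\zeta_tz_{t-1}$.
2. Sample $u_t$ from $\pi_{y_t}$ to total variation accuracy $1/(4N^2)$.
3. $g_t\leftarrow-\sigma u_t$ and $S_t\leftarrow S_{t-1}-tg_t$.
4. $z_t\leftarrow\mathrm{PCG}(S_t)$.
5. $x_t\leftarrow(1-\zeta_t)x_{t-1}+\zeta_tz_t$.

*Output:* $x_N$.

**Algorithm 2 (perturbed conditional gradient procedure $\mathrm{PCG}(S)$).** Start from $q_0=0$. For $j=1,\dots,N$ set
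$$v_j\leftarrow\mathrm{LMO}(\mu q_{j-1}-S-\lambda G_j),\qquad q_j\leftarrow(1-\zeta_j)q_{j-1}+\zeta_jv_j .$$
Return $q_N$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 makes $N^2$ LMO calls and $O(N\tau\ln^2(2dN\tau))$ value calls in expectation. Its output lies in $Q$ and satisfies
$$\mathbb Ef(x_N)-f^*\le\frac{6M\,w(Q)}{\sqrt{N\tau}}+\frac{60MD}{N}\sqrt{\min\big\{1+\sqrt{d/\tau},\,N\big\}}.$$

The proof is in Appendix A. The parameters do not depend on the width, so the method adapts to it automatically.

### 4.5 Lower bound and minimax rate

**Theorem 2.** There are absolute constants $c,C$ such that the following holds. Let $k,K$ be integers with $1\le k\le\sqrt K$, let $d\ge C(K/k)^{10}$, and let $T\le c\,dk/\ln d$. For every $(T,K)$-method there is a problem satisfying Assumptions 1 and 2 with $W=CD\sqrt{k\ln(2K)}$ on which
$$\mathbb Ef(\hat x)-f^*\ge cMD\sqrt{\frac kK}\,\min\Big\{1,\Big(\frac d{kT}\Big)^{1/4}\Big\}.$$

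The proof is in Appendix B. The hard problem has order $k$ levels, which must be passed in order. Passing a level requires progress along a hidden direction. The vertices of $Q$ contain this direction, but each also has a private component that the objective penalizes. A method must either dilute the private components by collecting order $K/k$ new vertices, or cancel them by learning a dense vector from function values.

Let $\mathcal E(T,K)$ be the infimum, over $(T,K)$-methods, of the worst expected error under Assumptions 1 and 2. Put
$$\mathcal R(T,K)=\frac{MW}{\sqrt T}+\frac{MD}{\sqrt K}+MD\min\Big\{\frac1{K^{1/4}},\frac{(d/T)^{1/4}}{K^{3/8}}\Big\}.$$

**Theorem 3.** If $W\ge D$, then
$$\mathcal E(T,K)\le C\ln(2dT)\,\mathcal R(T,K).$$
If also $d\ge CK^5$ and $CK^{1/4}\sqrt{\ln(2K)}\le W/D\le\sqrt{\min\{d,T\}}$, then
$$\mathcal E(T,K)\ge \frac{c\,\mathcal R(T,K)}{\sqrt{\ln(2dT)}}.$$

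The proof is in Appendix C. The upper restriction on $W$ only removes trivial cases, since $w(Q)\le D\sqrt d$ and the error never exceeds $MD$.

**Remark 1 (Exact values).** Sliding fails even without noise. If $d\ge CK^5$ and $T\le cd/K$, the lower bound $cMD\,K^{-1/4}$ holds for a deterministic objective evaluated exactly, on a set of width at most $CDK^{1/4}\sqrt{\ln(2K)}$. This is proved at the end of Appendix B.

## 5 Discussion

Take $M=D=1$ and ignore logarithms. In the range of Theorem 3, accuracy $\varepsilon$ is attainable exactly when $K\gtrsim\varepsilon^{-2}$, $T\gtrsim W^2\varepsilon^{-2}$, and
$$K\gtrsim\varepsilon^{-4}\qquad\text{or}\qquad T^2K^3\gtrsim d^2\varepsilon^{-8}.$$

| LMO calls $K$ | Optimal number of value calls |
|---|---|
| $C\varepsilon^{-2}$ | $W^2\varepsilon^{-2}+d/\varepsilon$ |
| $\varepsilon^{-8/3}$ | $W^2\varepsilon^{-2}+d$ |
| $c\,\varepsilon^{-4}$ | $W^2\varepsilon^{-2}+d\varepsilon^2$ |
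| $C\varepsilon^{-4}$ | $W^2\varepsilon^{-2}$ |

The last two rows show a threshold. Increasing $K$ by a constant factor removes a term linear in the dimension.

The upper bound also improves the earlier ones. At the optimal LMO count $O(\varepsilon^{-2})$, it replaces $d\varepsilon^{-2}$ values by $\tilde O(W^2\varepsilon^{-2}+d\varepsilon^{-1})$. At the value count $\tilde O(W^2\varepsilon^{-2})$, which is that of [4] on $l_p$-balls, it gives
$$K=O\Big(\min\Big\{\varepsilon^{-4},\ \varepsilon^{-2}+\Big(\frac d{W^2\varepsilon^2}\Big)^{2/3}\Big\}\Big).$$
For $W\ge1$ this never exceeds $O(\sqrt d\,\varepsilon^{-2})$, and for $W=\sqrt d$ it is $O(\varepsilon^{-2})$.

The results have the following limits.

- Assumption 1 is stronger than the assumptions of [4], which bound only the second moment of the Lipschitz constant and need $f$ only near $Q$. We do not treat adversarial noise.
- The sampler is sequential, so $N$ is not a number of parallel rounds.
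- The lower bound uses the fact that the set is known only through its LMO. It does not apply to a set given explicitly.
- For widths below $K^{1/4}$, Theorem 2 still shows that $\tilde\Omega(W^2\varepsilon^{-2})$ LMO calls are needed when $T$ is sublinear in $d$. We have no matching upper bound in that range.

## 6 Conclusion

In non-smooth black-box optimization, the costs of the objective and of the constraints cannot be optimized separately. We have determined their joint complexity in high dimension up to logarithms, with one method attaining the whole trade-off curve. The case of small width and the smallest dimension in which the lower bound holds remain open.

## A Proof of Theorem 1

Write $w=w(Q)$ and $a_t=t(t+1)/2$. Then $a_t\zeta_t=t$, $a_t(1-\zeta_t)=a_{t-1}$ and $a_t\zeta_t^2\le2$. All iterates are convex combinations of $0$ and LMO answers, so they lie in $Q$. The number of value calls follows from Lemma 2.

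**The potential.** Define
$$h(S)=\max_{x\in Q}\langle S,x\rangle,\qquad\Phi(S)=\mathbb Eh(S+\lambda G),\qquad R=\Phi^*.$$
Since $h\le\Phi\le h+\lambda w$, the domain of $R$ is $Q$, and $R\le0$ on $Q$. Also $\nabla\Phi(S)=\mathbb E\,\mathrm{LMO}(-S-\lambda G)$.

Put $R_\mu=R+\frac\mu2\|\cdot\|^2$ and
$$\Psi(S)=R_\mu^*(S)=\min_q\Big\{\Phi(S-\mu q)+\frac\mu2\|q\|^2\Big\}.\tag{2}$$
Strong convexity of $R_\mu$ gives
$$\Gamma(z,S):=R_\mu(z)+\Psi(S)-\langle S,z\rangle\ge\frac\mu2\|z-\nabla\Psi(S)\|^2.\tag{3}$$
By sublinearity of $h$, for every $r\ge0$,
$$\mathbb E\Phi(S+rG)=\mathbb Eh\big(S+\sqrt{\lambda^2+r^2}\,G\big)\le\Phi(S)+\frac{r^2w}{2\lambda}.$$
Keeping the minimizer in (2) fixed, we obtain
$$\mathbb E\Psi(S+rG)\le\Psi(S)+\frac{r^2w}{2\lambda}.\tag{4}$$

**Lemma 3.** Let $z=\mathrm{PCG}(S)$, $\bar z=\mathbb Ez$ and $\beta=2\mu D^2/(N+1)$. Then
$$\Gamma(\bar z,S)+\frac\mu2\mathbb E\|z-\bar z\|^2\le\beta .$$
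In particular, by (3), $\frac\mu2\mathbb E\|z-\nabla\Psi(S)\|^2\le\beta$.

*Proof.* The conditional mean of $v_j$ is $p_j=\nabla\Phi(S-\mu q_{j-1})$. Set $r_0=0$, $r_j=(1-\zeta_j)r_{j-1}+\zeta_jR(p_j)$, and
$$e_j=r_j+\frac\mu2\|q_j\|^2+\Psi(S)-\langle S,q_j\rangle .$$
Expanding $\|q_j\|^2$ shows that the conditional mean of $e_j$ is at most
$$(1-\zeta_j)e_{j-1}+\zeta_j\Big[R(p_j)-\langle S-\mu q_{j-1},p_j\rangle-\frac\mu2\|q_{j-1}\|^2+\Psi(S)\Big]+\frac{\mu\zeta_j^2D^2}2 .$$
By Fenchel's equality, the bracket equals $\Psi(S)-\Phi(S-\mu q_{j-1})-\frac\mu2\|q_{j-1}\|^2$. This is non-positive by (2). Hence $a_j\mathbb Ee_j\le a_{j-1}\mathbb Ee_{j-1}+\mu D^2$, and so $\mathbb Ee_N\le\beta$.

It remains to note that $R(\bar z)\le\mathbb Er_N$ by Jensen's inequality, and that $\mathbb E\|z\|^2=\|\bar z\|^2+\mathbb E\|z-\bar z\|^2$. ∎

**One outer iteration.** Assume for now that the samples $u_t$ are exact. Put $H=\mu/4$ and $\kappa=2\omega MD/N^2$. For all $x,y$,
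$$F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\frac H2\|x-y\|^2+\kappa.\tag{5}$$
Indeed, if $\chi\le N$, then $H=\sigma/\gamma$ and Lemma 1 applies. If $\chi>N$, then $\kappa=2M^2/H$, and (5) follows from $2Mr\le Hr^2/2+2M^2/H$.

Let $x^*$ solve (1) and put $\Delta_t=a_t(F(x_t)-F(x^*))$. Since $x_t-y_t=\zeta_t(z_t-z_{t-1})$, inequality (5) and convexity give
$$\Delta_t-\Delta_{t-1}\le t\langle\nabla F(y_t),z_t-x^*\rangle+H\|z_t-z_{t-1}\|^2+a_t\kappa.\tag{6}$$

Let $\hat z_t=\nabla\Psi(S_t)\in Q$, and let $\bar z_t$ be the mean of $z_t$ given everything before step 4. We have
$$H\|z_t-z_{t-1}\|^2\le\frac\mu2\|z_t-\hat z_{t-1}\|^2+\frac\mu2\|z_{t-1}-\hat z_{t-1}\|^2 .$$
The last term has mean at most $\beta$ for $t\ge2$, and it is at most $\mu D^2/2$ for $t=1$. For the other term, (3) and Lemma 3 give
$$\begin{aligned}\frac\mu2\mathbb E\|z_t-\hat z_{t-1}\|^2&\le\beta+\mathbb E\big[\Gamma(\bar z_t,S_{t-1})-\Gamma(\bar z_t,S_t)\big]\\&=\beta+\mathbb E\big[\Psi(S_{t-1})-\Psi(S_t)-t\langle g_t,\bar z_t\rangle\big].\end{aligned}\tag{7}$$

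Next let $\nu_t=g_t-\nabla F(y_t)$. The vector $S'=S_t+t\nu_t$ is determined before $u_t$ is drawn. From $\Gamma(\bar z_t,S_t-t\nu_t)\ge0$ and $\Gamma(\bar z_t,S_t)\le\beta$ we get
$$-t\langle\nu_t,\bar z_t\rangle\le\beta+\Psi(S'-2t\nu_t)-\Psi(S'-t\nu_t).$$
Apply Lemma 2 and (4) to the first $\Psi$, and Jensen's inequality to the second. This gives
$$-t\,\mathbb E\langle\nu_t,\bar z_t\rangle\le\beta+2t^2\sigma^2w/\lambda.\tag{8}$$

**Convergence rate.** We have
$$\mathbb E\langle\nabla F(y_t),z_t-x^*\rangle=\mathbb E\big[\langle g_t,\bar z_t\rangle-\langle\nu_t,\bar z_t\rangle-\langle g_t,x^*\rangle\big].$$
Summing (6) and using (7) and (8),
$$\mathbb E\Delta_N\le\Psi(0)+\mathbb E\big[\langle S_N,x^*\rangle-\Psi(S_N)\big]+3N\beta+\frac{\mu D^2}2+\frac{2N^3\sigma^2w}\lambda+Na_N\kappa .$$
Here $\Psi(0)\le\lambda w$, the bracket is at most $R_\mu(x^*)\le\mu D^2/2$, and $3N\beta\le6\mu D^2$. Dividing by $a_N\ge N^2/2$ gives
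$$\mathbb EF(x_N)-F(x^*)\le\frac{14\mu D^2}{N^2}+N\kappa+\frac{6\sigma w}{\sqrt N}=\frac{58\,\omega MD}N+\frac{6Mw}{\sqrt{N\tau}}.$$

By Lemma 1, passing from $F$ to $f$ costs at most $M\gamma\sqrt\tau\,\chi=\omega MD/N$. Finally, the run with approximate samples can be coupled to agree with the exact run except with probability $1/(4N)$. Both outputs lie in $Q$, so this costs at most $MD/N\le\omega MD/N$. ∎

## B Proof of Theorem 2

### B.1 Learning a Gaussian vector

The following lemma uses the method of mixtures, as in [25].

**Lemma 4.** Let $\theta\sim N(0,I_n)$. Suppose we observe $\alpha\langle\theta,a_i\rangle+\epsilon_i$ for $i\le r$, where the $\epsilon_i$ are independent $N(0,1)$ variables and each unit vector $a_i$ is chosen from the earlier observations. Let $v$ be a function of the observations. For any $\Lambda>0$, with probability at least $1-3e^{-\Lambda}$,
$$|\langle\theta,v\rangle|\le\big(\alpha\sqrt{2r}+4\sqrt\Lambda\big)\|v\|.$$
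For noiseless observations the same bound holds with $\alpha=1$.

*Proof.* After $i$ observations the posterior is a Gaussian $N(\hat\theta_i,\Sigma_i)$, with
$$\hat\theta_i=\hat\theta_{i-1}+b_i\epsilon_i',\qquad\Sigma_i=\Sigma_{i-1}-b_ib_i^\top,\qquad b_i=\frac{\alpha\Sigma_{i-1}a_i}{(1+\alpha^2a_i^\top\Sigma_{i-1}a_i)^{1/2}}.$$
Here $\epsilon'_i$ is standard normal given the earlier observations. Thus $B=\sum_ib_ib_i^\top$ satisfies $B\preceq I$ and $\operatorname{tr}B\le\alpha^2r$. In the noiseless case the $1$ in the denominator is absent and $\|b_i\|\le1$.

For every $u$ we have $\mathbb E\exp(\langle u,\hat\theta_r\rangle-u^\top Bu/2)=1$. Integrating over $u\sim N(0,I)$ gives
$$\mathbb E\Big[\det(I+B)^{-1/2}\exp\big(\tfrac12\hat\theta_r^\top(I+B)^{-1}\hat\theta_r\big)\Big]=1 .$$
Hence $\mathbb E\exp(\|\hat\theta_r\|^2/4)\le e^{\alpha^2r/2}$. So $\|\hat\theta_r\|^2\le2\alpha^2r+4\Lambda$ except with probability $e^{-\Lambda}$. Since $\Sigma_r\preceq I$, we also have $|\langle\theta-\hat\theta_r,v\rangle|\le\sqrt{2\Lambda}\,\|v\|$ except with probability $2e^{-\Lambda}$. ∎

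### B.2 The hard problem

We construct a problem with $M=6$ and $D=10$. The general case follows by rescaling. We may assume $d=2n$, leaving one coordinate unused if necessary, and we write points as $X=(x,y)\in\mathbb R^n\times\mathbb R^n$.

Put $m=8\lceil K/k\rceil$, and then replace $k$ by $8k$. Now
$$8\le k\le m,\qquad K\le km/8,\qquad d\ge Cm^{10}.$$

Until the last step we consider a deterministic method that is stopped after at most $\bar T=\lceil10T\rceil+1$ value calls and $K$ LMO calls. Its last value call is made at its output. By hypothesis, $\bar T\le dk/(32\ln d)$. Set
$$\rho=\frac1{\sqrt m},\qquad\eta=\frac\rho{8k},\qquad\delta=\frac\eta{8m},\qquad b=20m^3,$$
$$\alpha=\min\Big\{1,\frac1{50}\Big(\frac d{k\bar T}\Big)^{1/4}\Big\},\qquad\Lambda=C_1m^3\ln d,$$
where $C_1$ is a large constant. Since $\alpha^2\delta^2\ge cm^{-6}$, the assumption on $d$ gives
$$n\alpha^2\delta^2\ge C_2\Lambda,\tag{9}$$
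with $C_2$ as large a constant as we wish.

**The set.** Let $V=[b]^k\times[2m]$, and write $j_1,\dots,j_k$ for the first $k$ entries of $j\in V$. Let $\mathcal I=V\sqcup([k]\times[b])$, and define vectors in $\mathbb R^{\mathcal I}$ by
$$p_j=e_j+\rho\sum_{t=1}^ke_{(t,j_t)},\qquad j\in V.$$
Let $U\in\mathbb R^{n\times\mathcal I}$ and $A\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries. Put
$$Q=\operatorname{conv}\big(\{0\}\cup\{(Up_j,AUp_j):j\in V\}\big).$$
The LMO returns the first minimizer among these generators in a fixed order.

**The objective.** Draw $\ell\in[b]^k$ uniformly and independently. Let $c_t=(t,\ell_t)$ and $V_t=\{j\in V:j_t=\ell_t\}$. For $z\in\mathbb R^{\mathcal I}$ define
$$\phi_t(z)=-z_{c_t}+\rho\max_{J\subseteq V_t,\ |J|\le m}\ \sum_{j\in J}(z_j-\delta)-t\eta .$$
The noise $\xi=(\Xi,\xi_0,\xi_1)$ has independent parts: $\Xi$ is distributed as $U$, $\xi_0\sim N(0,1)$, and $\xi_1\sim N(0,I_d/(4d))$. With $z=(U+\Xi/\alpha)^\top x$, put
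$$\psi(X,\Xi)=\max\Big\{\alpha\max_{t\le k}\phi_t(z),\ \ \|y-Ax\|-\alpha\rho,\ \ 5\|X\|-26\Big\},$$
$$f(X,\xi)=\psi(X,\Xi)+\xi_0+\langle\xi_1,X\rangle .$$
The second term of $\psi$ prevents progress unless the method can predict $Ax$. The third term makes distant queries uninformative.

Call a matrix $B\in\mathbb R^{n\times\mathcal I}$ *regular* if every entry of $B^\top B-I$ is at most $\delta$ in absolute value. To satisfy Assumption 1, we replace $\Xi$ by $0$ if it is not regular, and $\xi_1$ by $0$ if $\|\xi_1\|>1$. Both remain centred by symmetry. Call the problem *valid* if $U$ is regular and $\|A\|\le3$.

**Lemma 5.** A valid problem satisfies Assumptions 1 and 2 with $M=6$, $D=10$ and $W=C\sqrt{k\ln m}$. The first two terms of $\psi$ are at most $4\|X\|$. Moreover, $f^*\le-\alpha\rho/2$.

*Proof.* The slopes of $\phi_t$ are the vectors $s=-e_{c_t}+\rho\sum_{j\in J}e_j$. These vectors and the $p_j$ have Euclidean norm at most $\sqrt2$ and $l_1$-norm at most $2\sqrt m$. A regular matrix therefore maps each of them to a vector of norm at most $\sqrt{2+4m\delta}\le3/2$.

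It follows that the three terms of $\psi$ have Lipschitz constants at most $3$, $\sqrt{10}$ and $5$. The first two are non-positive at $0$. The generators of $Q$ have norm at most $5$, so $w(Q)\le5\sqrt{2\ln(|V|+1)}$.

Let $p$ be the average of the $2m$ vectors $p_{(\ell,i)}$, and let $X^*=(Up,AUp)\in Q$. Then $\phi_t(p)\le-\rho/2-\eta$ for every $t$. Regularity gives $\|U^\top Up-p\|_\infty\le2\sqrt m\,\delta$, and (9) gives $\mathbb E_\Xi\|\Xi^\top Up\|_\infty\le\alpha\delta$. Each $\phi_t$ is $2\sqrt m$-Lipschitz in $\|\cdot\|_\infty$. The other two terms of $\psi$ are at most $-\alpha\rho$ at $X^*$. Hence
$$f(X^*)\le\alpha(-\rho/2-\eta+6m\delta)\le-\alpha\rho/2.\qquad∎$$

### B.3 The truncated run

We define an auxiliary run in which the noise is never replaced by zero and LMO calls are answered truthfully. The run keeps a *level* $t$, initially 1, and the set $O\subseteq V$ of indices returned so far.

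Let $\psi^{t,O}$ be obtained from $\psi$ by keeping only $\phi_1,\dots,\phi_t$ and allowing only $J\subseteq O$. A value call made at level $t<k$ is *successful* if
$$\psi^{t,O}(X,\Xi)<-\alpha(t+\tfrac12)\eta$$
at one of its two points. A successful call raises the level by one. Every value call is then answered using $\psi^{t,O}$, with the updated $t$, in place of $\psi$.

A coordinate of $\mathcal I$ is *touched* if it is one of $c_1,\dots,c_t$ or lies in the support of $p_j$ for some $j\in O$. The function $\psi^{t,O}$ involves only touched coordinates of $z$.

In both the true and the truncated run we also maintain a subspace $\mathcal C\subseteq\mathbb R^n$, initially $\{0\}$. Each LMO answer adds its first component to $\mathcal C$. A queried point $(x,y)$ is a *jump* if
$$\|y-Ax\|\le\alpha\rho\qquad\text{and}\qquad\operatorname{dist}(x,\mathcal C)>10\alpha\rho .$$
A jump adds $x$ to $\mathcal C$. The two points of a call are processed in order.

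For a value call made at level $t$, we use the following notation:

- $T_t$ is the number of value calls made at this level so far, including this one.
- $J=V_t\cap O$ and $s=-e_{c_t}+\rho\sum_{j\in J}e_j$.
- $\mathcal C^-$ is the span of the first components of all LMO answers so far and of the jumps from calls made at earlier levels.

The construction is designed so that
$$\langle s,p_j\rangle=0\quad\text{for all }j\in O.\tag{10}$$
Indeed, for $j\in J$ the product is $-\rho+\rho$, and otherwise the supports are disjoint.

**Lemma 6.** With probability at least $0.9$, all of the following hold. Items (b), (c) and (d) concern the truncated run.

- **(a)** The problem is valid, and none of the $\bar T$ noise draws needs replacing.
- **(b)** For every $t$, no index in $V_t$ is returned before level $t$.
- **(c)** Every queried point with $\|X\|\le26$ satisfies $\|\Xi^\top x\|_\infty\le\alpha\delta/2$, where $\Xi$ is the noise of that call. It also satisfies $|(U^\top x)_i|\le\delta/2$ for each coordinate $i$ that is untouched when the call is made.
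- **(d)** If $|J|\le m$ and $\dim\mathcal C^-\le K+k$ at a value call, then each of its points with $\|X\|\le26$ satisfies
$$|\langle Us,x\rangle|\le\delta+3\alpha\sqrt{T_t/n}\ \operatorname{dist}(x,\mathcal C^-).$$
- **(e)** The true run has fewer than $k/4$ jumps.

*Proof.* **Item (a).** A matrix distributed as $U$ is irregular with probability at most $2|\mathcal I|^2e^{-n\delta^2/8}$. Each of the events $\|A\|>3$ and $\|\xi_1\|>1$ has probability at most $e^{-n/2}$. By (9), item (a) fails with probability at most $0.01$.

**Item (b).** The set $Q$ does not depend on $\ell$, and the truncated run does not use $\ell_t$ before level $t$. So the indices returned before that level are independent of $\ell_t$. The failure probability is at most $kK/b\le0.01$.

**Scripts.** Fix $\ell$. The *script* of a value call records the order of the two types of calls before it, the indices of the generators returned, and which earlier calls were successful. For $C_1$ large enough, the number of scripts is at most
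$$\bar T\big((\bar T+1)(|V|+2)\big)^K(\bar T+1)^k\le e^\Lambda/1000 .$$

For a fixed script, the *scripted run* returns the prescribed generators and raises the level at the prescribed calls, without performing any test. It aborts if the method departs from the prescribed order of calls. The script determines $t$, $O$, $J$, $s$ and $T_t$ at the final call. Whenever the truncated run has this script, the two runs agree up to that call. We may therefore bound failure probabilities in each scripted run and add them.

**Item (c).** In a scripted run, the final query is independent of the current $\Xi$ and of the untouched columns of $U$. Gaussian tails and (9) bound the failure probability by $e^{-\Lambda}$ per script.

**Item (d).** Consider a script consistent with (b) in which $|J|\le m$. Let $\hat s=s/\|s\|$ and $\Pi=I-\hat s\hat s^\top$. Condition on $A$, on $U\Pi$, and on $\Xi\Pi,\xi_0,\xi_1$ for all calls. The vector $\theta=\sqrt n\,U\hat s$ and the vectors $\sqrt n\,\Xi\hat s$ remain independent standard Gaussians.

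By (10), all LMO answers are now fixed. By (b), no coordinate in the support of $s$ is touched before level $t$. Hence all queries made before level $t$ are fixed, and so is $\mathcal C^-$. If $\dim\mathcal C^-\le K+k$, the projection of $\theta$ onto $\mathcal C^-$ has norm at most
$$\sqrt{K+k}+\sqrt{2\Lambda}\le3\sqrt\Lambda,$$
except with probability $e^{-\Lambda}$.

At most $T_t$ earlier calls were answered at level $t$, counting the call that opened the level. Each answer is determined by the projection of $\alpha\theta+\sqrt n\,\Xi\hat s$ onto a plane containing the two queried vectors $x,\tilde x$. In an orthonormal basis of that plane, this is a pair of observations of the kind in Lemma 4.

Apply that lemma with $r=2T_t$ to the component of $x$ orthogonal to $\mathcal C^-$. Except with probability $7e^{-\Lambda}$, both points of the call satisfy
$$|\langle Us,x\rangle|\le\sqrt{2/n}\,\Big(7\sqrt\Lambda\,\|x\|+2\alpha\sqrt{T_t}\,\operatorname{dist}(x,\mathcal C^-)\Big).$$
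By (9), this implies (d). Summing over scripts, the probability that (b) holds and (c) or (d) fails is at most $0.01$.

**Item (e).** Condition on $\ell$ and on regular values of $U$ and of all the matrices $\Xi$. Leave $\xi_1$ unreplaced, which changes nothing on event (a). Fix a list of LMO indices and a set of $k/4$ positions among the at most $2\bar T$ queried points. Run the method with the listed generators as LMO answers. We bound the probability that $\|A\|\le3$ and that the chosen positions are the first $k/4$ jumps.

First we remove the dependence of the value answers on $A$. Let $\psi_0(X)=5\|X\|-26$. When $\|A\|\le3$, the function $\psi-\psi_0$ is 10-Lipschitz, takes values in $[0,26]$, and vanishes for $\|X\|\ge26$. At any two points it therefore agrees with an affine function of slope at most $10$ and intercept at most $286$ in absolute value.

After subtracting $\psi_0$, an answer is thus equivalent to a standard Gaussian vector of dimension at most two, shifted by a vector of squared norm at most $286^2+400d\le500d$. Its density is at most $\sqrt e\,(1+500d)\le d^2$ times the density of the *reference answer*, obtained by evaluating
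$$\psi_0(X)+\sqrt{1+500d}\,\big(\xi_0+\langle\xi_1,X\rangle\big)$$
at the two points. So our event has probability at most $d^{2\bar T}$ times its probability under reference answers.

Under reference answers, build $\mathcal C$ from the LMO answers and the chosen positions. Before a chosen position, all answers and all jump tests at earlier chosen positions depend on $A$ only through its restriction to $\mathcal C$. Conditionally on these, $A$ is a fresh Gaussian matrix on $\mathcal C^\perp$.

If $\operatorname{dist}(x,\mathcal C)>10\alpha\rho$, then $Ax$ is conditionally an isotropic Gaussian vector with coordinate variance greater than $100\alpha^2\rho^2/n$. It lies within distance $\alpha\rho$ of $y$ with probability at most $\mathbb P(\chi_n^2\le n/100)\le e^{-n}$.

Summing over lists and positions, the probability that (a) holds and (e) fails is at most
$$(|V|+2)^K\,(2\bar T)^{k/4}\,d^{2\bar T}\,e^{-nk/4}\le e^{\Lambda+dk/16-dk/8}\le0.01.\qquad∎$$

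### B.4 Completing the proof

Assume that (a)–(e) hold.

**The two runs coincide.** Consider a call of the truncated run made at level $t$. If $\|X\|>26$, then both $\psi$ and its truncation equal $5\|X\|-26$.

If $\|X\|\le26$, then (c) gives $|z_i|\le\delta$ on untouched coordinates. Indices outside $O$ can therefore be dropped from every maximum over $J$. By (b), we also have
$$|\phi_{t'}(z)+t'\eta|\le\delta\qquad\text{for all }t'>t.$$
If the call is not successful, the omitted pieces lie below $-\alpha(t+\frac12)\eta\le\psi^{t,O}$. If it is successful, $\phi_{t+1}$ is included and dominates all later pieces. In both cases the answer is the true one. By induction on the calls, the two runs coincide.

**Level $k$ is not reached.** Suppose it is. Of the $k-1$ completed levels, at most $k/8$ contain more than $m$ LMO calls, and fewer than $k/4$ contain a jump. So at least $k/2$ levels have neither property.

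Take such a level $t$, and let $X=(x,y)$ be the point that makes its last call successful. By (b), $|J|\le m$. Since the level has no jump, $\mathcal C=\mathcal C^-$, and by (e) its dimension is at most $K+k$.

Because $\psi^{t,O}(X,\Xi)<0$, we have $\|X\|\le26$ and $\|y-Ax\|\le\alpha\rho$. As $X$ is not a jump,
$$\operatorname{dist}(x,\mathcal C^-)\le10\alpha\rho .$$
Success also gives $\langle s,z\rangle-\sqrt m\,\delta<-\eta/2$. By (c), it follows that $|\langle Us,x\rangle|\ge\eta/2-2\sqrt m\,\delta$. Comparing with (d),
$$30\alpha^2\rho\sqrt{T_t/n}\ge\frac\eta2-2\sqrt m\,\delta-\delta\ge\frac\eta4=\frac{\rho}{32k}.$$
Thus $T_t\ge n/(960^2\alpha^4k^2)$. Summing over the $k/2$ levels gives
$$\bar T\ge\frac{d}{4\cdot960^2\,\alpha^4k}.$$
This contradicts the choice of $\alpha$, because $50^4>4\cdot960^2$.

**The error.** The coordinate $c_k$ is therefore untouched at the last call, which is made at the output $\hat X$. If $\|\hat X\|>26$, then $f(\hat X)\ge0$. Otherwise, keep only the piece of $\phi_k$ with $J=\emptyset$, average over the noise, and use (c). This gives
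$$f(\hat X)\ge-\alpha(\delta+k\eta)\ge-\alpha\rho/4 .$$
By Lemma 5, the error is at least $\alpha\rho/4$.

For a general $(T,K)$-method, apply this argument to each value of its random seed. On a valid problem, Markov's inequality shows that the cap $\bar T$ interrupts the method with probability at most $0.1$. So with probability at least $0.8$ the problem is valid and the error is at least $\alpha\rho/4$. Hence some valid problem has expected error at least $\alpha\rho/5$. Substituting $\alpha$ and $\rho$ proves Theorem 2. ∎

**Proof of Remark 1.** Start from $k=\lfloor\sqrt K\rfloor$ and take $\alpha=1$. Remove all noise and the term $\|y-Ax\|-\alpha\rho$. Jumps and item (e) are no longer needed. The noiseless case of Lemma 4 gives (d) with $\mathcal C^-=\{0\}$. Since $\|x\|\le26$ at a successful point, every completed level with at most $m$ LMO calls has $T_t\ge cn\eta^2$. Reaching the last level thus requires $\bar T\ge ckn\eta^2\ge cd/K$. The rest of the proof is unchanged. ∎

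## C Proof of Theorem 3

**Upper bound.** Let $T'=cT/\ln^2(2dT)$. If $T'<1$, output $0$, whose error is at most $MD\le MW/\sqrt{T'}$.

Otherwise run Algorithm 1 with $N=\lfloor\min\{\sqrt K,T'\}\rfloor$ and $\tau=T'/N$. This is a $(T,K)$-method. If $\sqrt K\le T'$, the bound of Theorem 1 is at most $C\mathcal R(T',K)$. If $\sqrt K>T'$, both of its terms are at most $CMW/\sqrt{T'}$.

**Lower bound.** It suffices to treat each term of $\mathcal R$ separately. The first two bounds are classical in substance [11, 5, 6], and we verify them in our model. Each instance is rescaled to the given $M$ and $D$ at the end.

*First term.* Let $r=\lfloor W^2/D^2\rfloor$, which exceeds a large constant. Let $Q$ be the unit ball of $\mathbb R^r\subseteq\mathbb R^d$, and cap the method at $\bar T=\lceil10T\rceil$ value calls. Take
$$f(x,\xi)=\langle\alpha\theta+\xi,x\rangle,\qquad\alpha=\tfrac18\sqrt{r/\bar T},$$
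with $\theta$ and $\xi$ standard Gaussian in $\mathbb R^r$.

Lemma 4 with $\Lambda=4$ gives $|\langle\theta,\hat x\rangle|\le\sqrt r/4+8$ with probability at least $0.94$. Also $0.9\sqrt r\le\|\theta\|\le2\sqrt r$ with probability at least $0.99$. On both events the error is at least $\alpha\sqrt r/2$.

Replace $\xi$ by zero when $\|\xi\|>C\sqrt{r\ln(2T)}$. This changes the run with probability at most $0.01$ and makes the Lipschitz constant at most $C\sqrt{r\ln(2T)}$. After rescaling, $\mathcal E\ge cMW/\sqrt{T\ln(2T)}$.

*Second term.* Let $r=64K$, and let $u_1,\dots,u_r$ be independent $N(0,I_{d-1}/d)$ vectors. Put
$$Q=\operatorname{conv}\{0,(1,u_1),\dots,(1,u_r)\},\qquad f(x_0,x)=|1-x_0|+\|x\|.$$
With positive probability, the matrix with columns $u_i$ has all its singular values in $[1/2,2]$. On that event $f^*\le1/(4\sqrt K)$ and $w(Q)\le C\sqrt{\ln(2K)}$.

For each fixed list of LMO indices, the output is independent of the unlisted $u_i$. Since $r<d-1$, almost surely its second component lies either in the span of the listed vectors or outside the span of all of them. There are finitely many lists, so a feasible output almost surely uses only the at most $K$ returned vertices. Then $\|x\|\ge x_0/(2\sqrt K)$, and so $f\ge1/(2\sqrt K)$. Hence $\mathcal E\ge cMD/\sqrt K$.

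*Third term.* If $T\le cd\sqrt K/\ln d$, apply Theorem 2 with $k=\lfloor\sqrt K\rfloor$. Otherwise the third term of $\mathcal R$ is at most $C(\ln d)^{1/4}$ times the second. ∎
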